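\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\W}{\mathsf W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Law}{\operatorname{Law}}

\title{Concentration of measure does not suffice\\ for dimension-free diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

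\begin{document}
\maketitle

\begin{abstract}
A diffusion model with a Lipschitz score generates a Lipschitz image of Gaussian noise, and dimension-free error estimates rely on this stability. Such a model cannot fit data with distant modes or heavy tails, because its output satisfies concentration of measure. We show that concentration is not the only obstruction. We construct distributions on $\{0,1\}^d$ under which every Hamming-Lipschitz function is as concentrated as for independent bits, up to a universal constant. Yet every distribution within a fixed per-coordinate Wasserstein distance of them has log-Sobolev constant at least of order $d$. A generator therefore needs Lipschitz constant at least of order $\sqrt d$, whatever its architecture, latent dimension and training. A variant has a smooth density and also a dimension-free spectral gap, and still forces an unbounded Lipschitz constant. In the finite-state setting we obtain the sharp order of the sensitivity of any generator driven by independent inputs. On the other hand, a dimension-free generator reproduces all low-dimensional marginals of these distributions. Passing from the Wasserstein distance to a weak error is thus necessary even for concentrated data and unlimited samples. The construction uses locally testable codes.
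\end{abstract}

\section{Introduction}

Generative models produce samples by transforming noise. In a score-based diffusion model \cite{ho,song}, the transformation is the flow of a stochastic differential equation whose drift is a trained network. Many analyses assume that this network is Lipschitz, and then control the propagation of errors by the Lipschitz constant of the flow.

De Bortoli, Elie, Kazeykina, Ren and Zhang \cite{source} use this stability to estimate the error on one smooth test functional at a time. Their reason for leaving the Wasserstein distance is statistical, since the empirical measure converges slowly in high dimension. This leaves a more basic question. If data are unlimited and training is perfect, which distributions can a model with dimension-free stability approximate in Wasserstein distance, that is, on all test functions at once?

There is a well-known necessary condition. Lipschitz images of a Gaussian satisfy concentration of measure, so the data must be close to a concentrated distribution. This underlies the limitations proved for multimodal data \cite{salmona} and for heavy-tailed data \cite{tam}. There are good reasons to expect a converse. It holds for independent, identically distributed coordinates. Under convexity, concentration implies the corresponding functional inequalities \cite{milman}. For stationary ergodic processes on a finite alphabet, concentration outside a set of small probability characterizes the processes that can be generated from independent noise \cite{martonshields}.

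The main result of this paper is that the converse is false. We exhibit distributions with Gaussian concentration at the rate of a product measure which stay at a macroscopic distance from every Lipschitz image of a Gaussian, unless the Lipschitz constant is at least of order $\sqrt d$. This is the order required by an equal mixture of two opposite vertices of the cube. With other parameters, the same construction has in addition a dimension-free Poincar\'e constant, and the required Lipschitz constant still diverges.

The difficulty is to obtain an obstruction that survives approximation. The generator is allowed to corrupt a fixed fraction of the coordinates in any way it likes, while concentration says that small corruptions connect any two sets of moderate probability. Our distributions carry a hidden label of entropy proportional to $d$. The label can be changed cheaply by rewriting a few long blocks of coordinates, and there are enough such moves to force concentration. It cannot be changed by a perturbation that is spread over the blocks. We turn the second property into a lower bound on the log-Sobolev constant of every nearby distribution.

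We first state the result for continuous models, and then give a sharp version for finite-state models. Finally we show that the obstruction is invisible to low-dimensional test functions, which a dimension-free generator matches to any fixed accuracy.

\section{Background}

Let $\mathcal T_d$ be the set of functions $\varphi:\R^d\to\R$ with $|\varphi(x)-\varphi(y)|\le\|x-y\|_1/d$. Averages of Lipschitz local statistics are typical members, up to a constant factor. We measure errors by the per-coordinate transport distance
\[
\W(\mu,m):=\frac1d\inf_{X\sim\mu,\,Y\sim m}\E\|X-Y\|_1=\sup_{\varphi\in\mathcal T_d}|\langle\varphi,\mu-m\rangle| .
\]
The Euclidean Wasserstein distances satisfy $\sqrt d\,\W\le W_1\le W_2$, so our lower bounds apply to them too.

The log-Sobolev constant $\kappa(\mu)\in[0,\infty]$ is the least $\kappa$ such that
\[
\Ent_\mu(f^2)\le2\kappa\int|\nabla f|^2d\mu\qquad\text{for all }f\in C_b^1(\R^d).
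\]
The Poincar\'e constant is the least $\kappa$ such that $\Var_\mu(f)\le\kappa\int|\nabla f|^2d\mu$ for the same $f$. By Gross's inequality \cite{gross}, if $Z$ is a standard Gaussian vector of any dimension, then
\begin{equation}\label{eq:gross}
\kappa(\Law\Psi(Z))\le\operatorname{Lip}(\Psi)^2 .
\end{equation}
A bound on $\kappa(\mu)$ implies the same bound on the Poincar\'e constant. It also implies, with $c=1/(2\kappa(\mu))$,
\begin{equation}\label{eq:conc}
\mu\big(|\varphi-\langle\varphi,\mu\rangle|>t\big)\le2e^{-c\,d\,t^2}\qquad\text{for all }\varphi\in\mathcal T_d,\ t>0 .
\end{equation}

We consider the generative dynamics of \cite{source}, with a Gaussian initial law:
\begin{equation}\label{eq:sde}
d\overleftarrow X_t=\Big(-b(\overleftarrow X_t)+\frac{\alpha^2+1}2S^*_{T-t}(\overleftarrow X_t)\Big)dt+\alpha\,dW_t,\qquad\overleftarrow X_0\sim\mathcal N(0,\tfrac12I_d).
\end{equation}
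Let $\mu^*$ be the law of this process, or of its Euler scheme on any deterministic grid, at a fixed time in $[0,T]$.

\begin{assumption}\label{assum:lip}
The drift in \eqref{eq:sde} is $\Lambda$-Lipschitz in space, and its value at the origin is integrable in time.
\end{assumption}

Nothing is assumed about how $S^*$ was obtained or whether it approximates a score. Set
\[
\Gamma:=(1+\alpha^2T)e^{2\Lambda T}.
\]
The factor $e^{\Lambda T}$ is the bound on the derivative of the flow that produces the constant $C_T$ in \cite{source}.

\begin{lemma}\label{lem:flow}
Under Assumption \ref{assum:lip}, every image of $\mu^*$ under a $1$-Lipschitz map has log-Sobolev constant at most $\Gamma$.
\end{lemma}

This standard fact is proved in the Appendix. Throughout, $c,C>0$ are universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

\section{Main result}

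\subsection{Concentrated data out of reach of Lipschitz models}

Write $m_0^\delta:=m_0*\mathcal N(0,\delta I_d)$, with $m_0^0=m_0$.

\begin{theorem}\label{thm:main}
There are universal constants $\varepsilon\in(0,1)$ and $c,C>0$, and an infinite set $\mathbf N$ of integers, with the following property. For every $n\in\mathbf N$ and every integer $M\ge1$, there is a distribution $m_0$ on $\{0,1\}^d$, with $d\asymp Mn^2$, such that:
\begin{enumerate}
\item for every $\delta\in[0,1]$, the law $m_0^\delta$ satisfies the concentration inequality \eqref{eq:conc};
\item if $\delta\in(0,1]$ and $M\ge e^{n/\delta}$, the Poincar\'e constant of $m_0^\delta$ is at most $e^{C/\delta}$;
\item every probability measure $\mu$ on $\R^d$ with $\W(\mu,m_0)\le\varepsilon$ satisfies $\kappa(\mu)\ge cn^2$.
\end{enumerate}
\end{theorem}

The two extreme choices of $M$ give the following statement.

\begin{corollary}\label{cor:two}
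Each of the following holds for infinitely many $d$, with $Z$ a standard Gaussian vector of arbitrary dimension.
\begin{enumerate}
\item There is a law $m$ on $\{0,1\}^d$ satisfying \eqref{eq:conc} such that $\W(\Law\Psi(Z),m)\le\varepsilon$ implies $\operatorname{Lip}(\Psi)\ge c\sqrt d$.
\item There is a law $m$ with a smooth positive density, satisfying \eqref{eq:conc} and with Poincar\'e constant at most $C$, such that $\W(\Law\Psi(Z),m)\le\varepsilon/2$ implies $\operatorname{Lip}(\Psi)\ge c\log d$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim take $M=1$ and use \eqref{eq:gross}. For the second take $\delta=\varepsilon^2/16$, $M=\lceil e^{n/\delta}\rceil$ and $m=m_0^\delta$. Then $\log d\le Cn$ and $\W(m,m_0)\le\sqrt\delta=\varepsilon/4$.
\end{proof}

The failure is witnessed by a test function of the kind used in \cite{source}.

\begin{corollary}[Error of Lipschitz diffusion models]\label{cor:diffusion}
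Let $m_0$ be as in Theorem \ref{thm:main} and let $0\le\delta\le\varepsilon^2/16$. If Assumption \ref{assum:lip} holds and $\Gamma<cn^2$, there is a smooth $\varphi$ such that
\[
\|\varphi\|_\infty\le1,\qquad\|\nabla\varphi\|_\infty\le d^{-1/2},\qquad\|\Delta\varphi\|_\infty\le4/\varepsilon,\qquad|\langle\varphi,\mu^*-m_0^\delta\rangle|\ge\varepsilon/4 .
\]
\end{corollary}

\begin{proof}
Let $\pi$ be the projection onto $[0,1]^d$. Lemma \ref{lem:flow} and Theorem \ref{thm:main} give $\W(\pi_\#\mu^*,m_0)>\varepsilon$. Hence there is $\varphi_0\in\mathcal T_d$, of the form $\varphi_1\circ\pi$ and vanishing at $0$, with $\langle\varphi_0,\mu^*-m_0\rangle\ge\varepsilon$. It is bounded by $1$. Put $\varphi(x)=\E\varphi_0(x+\varepsilon Z/4)$. Then $\varphi\in\mathcal T_d$ and $|\varphi-\varphi_0|\le\varepsilon/4$, and Gaussian integration by parts gives $|\partial_{jj}\varphi|\le4/(\varepsilon d)$. Finally, $|\langle\varphi,m_0^\delta-m_0\rangle|\le\varepsilon/4$.
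\end{proof}

\begin{remark}
In Corollary \ref{cor:diffusion} the test function depends on the model, whereas in \cite{source} it is fixed before the training set is drawn, so the results are compatible. Our lower bound concerns the stability constant $\Gamma$, which must be at least of order $d$ when $M=1$. For bounded $\alpha^2T$, this forces the product $\Lambda T$ to grow only logarithmically. We make no attempt to optimize $\varepsilon$.
\end{remark}

\subsection{Construction of the data distribution}\label{sec:construction}

Let $\F$ be the field with two elements, identified with $\{0,1\}$, and let $\wt$ be the Hamming weight. Matrix operations in the construction are over $\F$. A matrix is \emph{$q$-sparse} if it has no zero row and each row and column contains at most $q$ ones. We use two results from coding theory, stated with one common universal integer $q$.

\begin{fact}[Good locally testable codes \cite{dellm,pk}]\label{fact:ltc}
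For infinitely many $n$ there is a $q$-sparse matrix $P\in\F^{r\times n}$ whose kernel $\cE$ has dimension $k\ge n/q$ and minimum weight at least $n/q$, and such that every $z\in\F^n$ is within Hamming distance $q\wt(Pz)$ of $\cE$.
\end{fact}

\begin{fact}[Good low-density parity-check codes \cite{gallager}]\label{fact:ldpc}
For every large $K$ there is a $q$-sparse matrix $Q\in\F^{r'\times n'}$, with $n'\le qK$, whose kernel has dimension $K$ and minimum weight at least $n'/q$.
\end{fact}

The exact dimension in Fact \ref{fact:ldpc} is obtained by adding checks that set surplus information bits to zero. Let $\mathbf N$ consist of the sufficiently large lengths in Fact \ref{fact:ltc}. Fix $n\in\mathbf N$ and $M\ge1$, and take $K=Mk$.

Choose systematic encoders for the two codes. Thus the columns of $E\in\F^{n\times k}$ form a basis of $\cE$, the columns of $J\in\F^{n\times k}$ are the first $k$ coordinate vectors, and $J^\top E=I$. Define $E',J'\in\F^{n'\times K}$ in the same way from $Q$. Let $\mathbf P,\mathbf E,\mathbf J$ be the block-diagonal matrices with $M$ copies of $P,E,J$. For
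\[
w\in\F^{Mn\times n},\qquad y\in\F^{r'\times n},\qquad a\in\F^{K\times k},\qquad\beta\in\F^{n'\times k},
\]
let $\Phi(w,y,a,\beta)=(x^1,\dots,x^5)\in\F^d$ be the list of entries of the five matrices
\begin{equation}\label{eq:Phi}
\begin{gathered}
x^1=\mathbf Pw,\qquad x^2=wP^\top,\qquad x^3=yP^\top,\\
x^4=wJ+\mathbf Ea,\qquad x^5=J'\mathbf J^\top w+Q^\top y+\beta E^\top .
\end{gathered}
\end{equation}
\emph{The distribution $m_0$ is uniform on the image $\cD$ of $\Phi$.} Since $r\le qn$ and $r'\le qn'$, we have $d\asymp Mn^2\asymp Kk$.

The \emph{label} of $x\in\cD$ is
\begin{equation}\label{eq:label}
\lambda(x):=\mathbf J^\top x^4+E'^\top x^5J=a+E'^\top\beta\in\F^{K\times k}.
\end{equation}
It is uniformly distributed under $m_0$. Let $\cC:=\{\Phi(w,y,0,0)\}$. Each bit of $(w,y)$ affects at most $2q+2$ coordinates of $x$, and each coordinate depends on at most $q+1$ of these bits.

\begin{remark}
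The matrices $x^1,x^2,x^3$ display $w$ and $y$ only up to codewords. This ambiguity hides the individual messages in $x^4$ and $x^5$, and leaves only their combination \eqref{eq:label} well defined. Local testability removes the ambiguity when two nearby points are compared.
\end{remark}

\section{Analog in the finite-state setting}

A finite-state generative model outputs $\Psi(\xi_1,\dots,\xi_m)\in\{0,1\}^d$, where the $\xi_i$ are independent and take values in arbitrary spaces. Say that $\Psi$ has \emph{sensitivities} $(c_i)$ if changing $\xi_i$ alone changes at most $c_i$ output coordinates. If $\sum_ic_i^2\le Cd$, McDiarmid's inequality gives \eqref{eq:conc}. Our distribution satisfies the conclusion of that inequality, but no distribution close to it satisfies the hypothesis.

\begin{theorem}\label{thm:finite}
Let $M=1$. Every finite-state model whose output law $\mu$ satisfies $\W(\mu,m_0)\le\varepsilon$ has
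\[
\sum_ic_i^2\ge c\,d^{3/2}.
\]
Conversely, $m_0$ is generated exactly by a model with $\sum_ic_i^2\le Cd^{3/2}$.
\end{theorem}

\section{Discussion on the weak error}

Weak accuracy on $m_0$ is easy to achieve. For each fixed $\varphi\in\mathcal T_d$, inequality \eqref{eq:conc} shows that a single training point estimates $\langle\varphi,m_0\rangle$ with mean squared error $C/d$. Moreover, one dimension-free generator is accurate on all low-dimensional tests together.

\begin{proposition}\label{prop:weak}
For every $\eta\in(0,1)$ there is a $(C/\eta)$-Lipschitz image $\mu$ of a standard Gaussian such that
\[
|\langle\varphi,\mu-m_0\rangle|\le Cs\eta\|\varphi\|_\infty
\]
for every bounded $\varphi$ depending on $s<c\sqrt d$ coordinates. A finite-state model with $\sum_ic_i^2\le Cd$ matches all these tests exactly.
\end{proposition}

The model in Proposition \ref{prop:weak} approximates the uniform law on $\cC$, and so omits the label. The proof is in the Appendix.

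Simpler candidates do not give Theorem \ref{thm:main}. A one-dimensional law can satisfy Talagrand's transport inequality without a log-Sobolev inequality \cite{cattiaux}, but its products are approximated by applying one Lipschitz map to each coordinate. The uniform law on a random code is far from Lipschitz images, but it is not concentrated. The same is true of a product of such codes on long blocks. The hidden variables $w,y$ in \eqref{eq:Phi} are there to restore concentration while keeping the rigidity of the blocks.

\section{Related works}

\paragraph{State-of-the-art results.} Dimension-free Lipschitz transport from the Gaussian is known for strongly log-concave laws \cite{caffarelli} and for classes of perturbations \cite{fms,stephanovitch}. In fixed dimension, bi-Lipschitz flows are universal approximators when their constants may grow \cite{iske}. In the other direction, Lipschitz conditions on the score force functional inequalities on the generated law \cite{koike,dupuis}. The closest lower bounds are those of \cite{salmona,tam}, which use a bottleneck or a heavy tail of the target. Corollary \ref{cor:two}(2) applies to a target that has neither.

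\paragraph{Concentration and functional inequalities.} Cattiaux and Guillin \cite{cattiaux} separate transport from log-Sobolev inequalities for an exact law. The separation in Theorem \ref{thm:main} starts from a weaker form of concentration, but holds on a whole Wasserstein ball of macroscopic radius. It shows that the equivalence of Marton and Shields \cite{martonshields} has no Lipschitz counterpart for general laws on the cube. Codes are known to obstruct shallow classical and quantum samplers \cite{lovettviola,nlts}. Those arguments use well-separated sets of substantial probability, and \eqref{eq:conc} excludes macroscopic separations of this kind.

\paragraph{Origin of the tools.} The deep input is Fact \ref{fact:ltc}, due to Dinur, Evra, Livne, Lubotzky and Mozes and to Panteleev and Kalachev. Quotients of the cube by codes with large dual distance were studied by Khot and Naor \cite{khotnaor}. Lemma \ref{lem:blowup} combines a sequential coupling in the manner of Marton \cite{marton}, smoothing by small-bias distributions \cite{dodissmith}, and the reuse of one seed across the blocks of a source, which is standard in randomness extraction. The comparison of row and column decodings in Lemma \ref{lem:rigid} follows an idea of Dinur, Sudan and Wigderson \cite{dsw}.

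\section{Proof of Theorem \ref{thm:main}: concentration and spectral gap}

For $i\le n'$, let $v_i^\top$ be row $i$ of $E'$, and let $\mathcal R_i$ be the set of words $\Phi(0,0,0,\beta)$ with $\beta$ supported on row $i$. These words are supported on row $i$ of $x^5$, which has $n$ entries. Their labels are the matrices $v_iz^\top$, $z\in\F^k$.

\begin{lemma}\label{lem:leaves}
We have $\cC=\{x\in\cD:\lambda(x)=0\}$. A nonzero linear form on $\cD$ that vanishes on $\cC$ is nonzero on at least $n'/q$ of the spaces $\mathcal R_i$.
\end{lemma}

Equip the labels with the metric $\rho(\lambda,\lambda'):=\min\{\wt(x):x\in\cD,\ \lambda(x)=\lambda+\lambda'\}$.

\begin{lemma}\label{lem:blowup}
If $B\subset\F^{K\times k}$ has density $e^{-h}\le1/2$, then the set of labels within distance $C\sqrt{dh}$ of $B$ has density at least $5/8$.
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
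Let $X=\Phi(w,y,a,\beta)$ with independent uniform inputs, and let $\varphi\in\mathcal T_d$. Write $\bar\varphi(\lambda)$ for the average of $\varphi$ over the words with label $\lambda$. By Lemma \ref{lem:leaves}, $\E[\varphi(X)\mid a,\beta]=\bar\varphi(\lambda(X))$. Given $(a,\beta)$, the variable $\varphi(X)$ is a function of at most $Cd$ independent bits, each of which changes it by at most $(2q+2)/d$. McDiarmid's inequality gives
\[
\mathbb P\big(|\varphi(X)-\bar\varphi(\lambda(X))|>t\big)\le2e^{-cdt^2}.
\]

Translating one coset of $\cC$ onto another shows that $\bar\varphi$ is $(1/d)$-Lipschitz for $\rho$. Let $\mathfrak m$ be a median of $\bar\varphi$, and suppose that $B=\{\bar\varphi>\mathfrak m+t\}$ has density $e^{-h}>0$. The $td$-neighbourhood of $B$ lies in $\{\bar\varphi>\mathfrak m\}$, which has density at most $1/2$. Lemma \ref{lem:blowup} then forces $C\sqrt{dh}>td$, so $e^{-h}\le e^{-cdt^2}$. The lower tail is treated in the same way. Hence $\mathbb P(|\varphi(X)-\mathfrak m|>2t)\le4e^{-cdt^2}$. Centering a sub-Gaussian variable at its mean only changes the constants, and \eqref{eq:conc} follows for $m_0$.

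For $m_0^\delta$, apply this to $x\mapsto\E\varphi(x+\sqrt\delta Z)$, which belongs to $\mathcal T_d$. Given $X$, the remaining fluctuation is that of a $\sqrt{\delta/d}$-Lipschitz function of $Z$, and Gaussian concentration applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Let $Y=X+\sqrt\delta Z$ and $\bar f(x)=\E f(x+\sqrt\delta Z)$. The Gaussian Poincar\'e inequality gives
\[
\Var f(Y)\le\delta\,\E|\nabla f(Y)|^2+\Var\bar f(X).
\]
For $s\in\cD$ with support $S$, put $D(s)=\E\big(\bar f(X\oplus s)-\bar f(X)\big)^2$, where $\oplus$ is addition in $\F^d$. The density of $\mathcal N(x\oplus s,\delta I)$ with respect to $\mathcal N(x,\delta I)$ depends only on the coordinates in $S$ and has variance $e^{|S|/\delta}-1$. By Cauchy--Schwarz and the Gaussian Poincar\'e inequality in those coordinates,
\begin{equation}\label{eq:twopoint}
D(s)\le\delta e^{|S|/\delta}\sum_{j\in S}\E|\partial_jf(Y)|^2 .
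\end{equation}

Expand $\bar f$ in the characters $\chi$ of the group $\cD$, with coefficients $\hat f(\chi)$. Then $D(s)=4\sum_{\chi(s)=-1}\hat f(\chi)^2$. Let $\mathcal S$ be the set of words produced by a single nonzero bit of $(w,y)$, which spans $\cC$. By Lemma \ref{lem:leaves}, a nontrivial character either equals $-1$ on some element of $\mathcal S$ or is nontrivial on at least $n'/q$ of the groups $\mathcal R_i$. Therefore
\[
\Var\bar f(X)\le\frac14\sum_{s\in\mathcal S}D(s)+\frac q{2n'}\sum_{i\le n'}\frac1{|\mathcal R_i|}\sum_{s\in\mathcal R_i}D(s).
\]
The words of $\mathcal S$ have weight at most $2q+2$, and each coordinate lies in the support of at most $q+1$ of them. The $\mathcal R_i$ are supported on disjoint sets of size $n$. By \eqref{eq:twopoint}, the Poincar\'e constant is at most
\[
\delta\Big(1+\frac{q+1}4e^{(2q+2)/\delta}+\frac q{2n'}e^{n/\delta}\Big).
\]
Since $n'\ge K\ge M\ge e^{n/\delta}$, this is at most $e^{C/\delta}$.
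\end{proof}

\section{Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:finite}}

The block-diagonal structure splits $w,a,x^1,x^2,x^4$ into $M$ \emph{slices}. A \emph{line} is one of the following sets of coordinates: a row or column of a slice of $x^1$ or $x^2$, a column of a slice of $x^4$, or a row of $x^3$ or $x^5$. Let $\cL$ be the set of lines. Then $|\cL|\le CK$, and each coordinate lies on one or two lines.

Put $\gamma=1/(20q^3)$. For $A\subset\cL$, define
\[
V_A:=\operatorname{span}\big\{\lambda(x):x\in\cD,\ \wt(x_\ell)\le\gamma n\text{ for every line }\ell\notin A\big\}.
\]
These spaces increase with $A$.

\begin{lemma}[Rigidity of the label]\label{lem:rigid}
For every $A\subset\cL$, we have $\dim V_A\le2k|A|/\gamma$.
\end{lemma}

The proof is in the Appendix. We use the lemma to build a randomized decoder that varies very slowly and still extracts information of order $d$. Below, $\mathsf H$ is Shannon entropy and $\mathsf I$ is mutual information, both in nats.

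\begin{lemma}[A smooth decoder]\label{lem:decoder}
If the universal constant $\varepsilon$ is small enough, there are a finite set $\Omega$ and a Lipschitz map $g:\R^d\to[0,\infty)^\Omega$ with $\sum_\omega g_\omega^2=1$ such that:
\begin{enumerate}
\item[(a)] $|\partial_jg|\le C/n$ almost everywhere, for each coordinate $j$;
\item[(b)] if $\W(\Law X,m_0)\le2\varepsilon$ and $\omega$ is drawn with probabilities $g_\omega(X)^2$, then $\mathsf I(\omega;X)\ge cd$;
\item[(c)] on a set of $\ell_1$-diameter at most $\gamma n/2$, at most $2^{|\cL|}$ of the functions $g_\omega$ are not identically zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ equal $1$ on $[0,\gamma n/8]$, vanish on $[\gamma n/4,\infty)$, and be affine in between. Let $\Omega$ be the set of pairs $(A,u)$, where $A\subset\cL$ and $u$ is a coset of $V_A$. Define
\[
f_{A,u}(x):=\max_{\bar x\in\cD:\ \lambda(\bar x)\in u}\ \prod_{\ell\notin A}\psi\big(\|x_\ell-\bar x_\ell\|_1\big),\qquad f_A:=\max_uf_{A,u}.
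\]
Suppose that $f_{A,u}(x)>0$, $f_{A,u'}(x')>0$ and $\|x-x'\|_1\le\gamma n/2$. The two maximizers then differ in at most $\gamma n$ places on every line outside $A$, so $u=u'$. In particular, for given $x$ and $A$, at most one $u$ has $f_{A,u}(x)>0$.

For a constant $\theta\in(0,e^{-2})$ chosen below, put
\[
\mathbf f:=\big(\theta^{|A|/2}f_{A,u}\big)_{(A,u)\in\Omega},\qquad g:=\mathbf f/|\mathbf f| .
\]
Here $|\mathbf f|^2=\sum_A\theta^{|A|}f_A^2\ge\theta^{|\cL|}$, because $f_{\cL}=1$. Thus $g$ is well defined and Lipschitz, and the preceding paragraph proves (c).

\textbf{Step 1: proof of (a).} Almost everywhere, $\partial_jf_{A,u}$ is the derivative of a maximizing product, and it vanishes where $f_{A,u}=0$. Differentiating the factor of a line $\ell$ leaves a product bounded by $f_{A\cup\{\ell\}}$. Since $j$ lies on at most two lines,
\[
\sum_u|\partial_jf_{A,u}|^2\le2\Big(\frac8{\gamma n}\Big)^2\sum_{\ell\ni j,\ \ell\notin A}f_{A\cup\{\ell\}}^2 .
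\]
For each $\ell$ we have $\sum_{A\not\ni\ell}\theta^{|A|}f_{A\cup\{\ell\}}^2\le|\mathbf f|^2/\theta$. Consequently,
\[
|\partial_jg|^2\le\frac{|\partial_j\mathbf f|^2}{|\mathbf f|^2}\le\frac{256}{\theta\gamma^2n^2}.
\]

\textbf{Step 2: few lines are discarded.} Couple $X$ with $\bar X\sim m_0$ so that $\E\|X-\bar X\|_1\le2\varepsilon d$. Given $X$, draw $\omega=(A,u)$ independently of $\bar X$. Let $A_0$ be the set of lines with $\|X_\ell-\bar X_\ell\|_1>\gamma n/8$. Then $\E|A_0|\le32\varepsilon d/(\gamma n)$ and $f_{A_0}(X)=1$. It follows that $|\mathbf f(X)|^2\ge\theta^{|A_0|}$, and so
\[
\E\big[\theta^{-|A|/2}\mid X,\bar X\big]\le\theta^{-|A_0|}\sum_{A'\subset\cL}\theta^{|A'|/2}=\theta^{-|A_0|}(1+\sqrt\theta)^{|\cL|}.
\]
Jensen's inequality and $\log(1/\theta)\ge2$ yield $\E|A|\le2\E|A_0|+\sqrt\theta|\cL|$. Hence $\E|A\cup A_0|\le C(\varepsilon+\sqrt\theta)K$, with $C$ independent of $\varepsilon$ and $\theta$. Fix these two constants so small that the last quantity is at most $\gamma K/4$. By Lemma \ref{lem:rigid},
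\begin{equation}\label{eq:half}
\E\dim V_{A\cup A_0}\le Kk/2 .
\end{equation}

\textbf{Step 3: proof of (b).} Since $f_{A,u}(X)>0$, some word with label in $u$ differs from $\bar X$ in at most $\gamma n$ places on every line outside $A\cup A_0$. Thus $\lambda(\bar X)$ belongs to $u+V_{A\cup A_0}$, which is a single coset of $V_{A\cup A_0}$. By \eqref{eq:half},
\[
\mathsf H(\lambda(\bar X)\mid\omega)\le\mathsf H(A_0)+\mathsf H(\lambda(\bar X)\mid\omega,A_0)\le\big(|\cL|+Kk/2\big)\log2 .
\]
The label is uniform, so $\mathsf H(\omega)\ge\mathsf I(\omega;\lambda(\bar X))\ge(Kk/2-|\cL|)\log2$. Also $\mathsf H(\omega\mid X)\le|\cL|\log2$, because $X$ and $A$ determine $u$. Therefore
\[
\mathsf I(\omega;X)\ge(Kk/2-2|\cL|)\log2\ge cd
\]
for all large $n$, uniformly in $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Let $X\sim\mu$. Mollifications of $g$ converge uniformly to $g$ and satisfy the bound (a) at every point. Apply the log-Sobolev inequality to each of their finitely many components, sum, and pass to the limit. Together with (b), this gives
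\[
cd\le\mathsf I(\omega;X)=\sum_{\omega\in\Omega}\Ent_\mu(g_\omega^2)\le2\kappa(\mu)\,\frac{Cd}{n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
For the upper bound use $\Phi$, taking as inputs the bits of $(w,y)$, the $k$ columns of $a$ and the $n'$ rows of $\beta$. Then $\sum_ic_i^2\le Cd+(k+n')n^2\le Cd^{3/2}$.

For the lower bound we may assume that the $c_i$ are positive integers. Call $i$ large if $c_i>\gamma n/2$. If the large $c_i$ sum to more than $\varepsilon d$, then $\sum_ic_i^2\ge\gamma n\varepsilon d/2$, as required. Otherwise, freeze the large inputs at arbitrary values. The new output $X$ satisfies $\W(\Law X,m_0)\le2\varepsilon$. By Lemma \ref{lem:decoder}(b) and independence of the remaining inputs,
\begin{equation}\label{eq:tensor}
cd\le\mathsf I(\omega;\xi)\le\sum_i\mathsf I(\omega;\xi_i\mid\xi_{-i}).
\end{equation}

Fix $i$ and $\xi_{-i}$. As $\xi_i$ varies, the laws $p=(g_\omega(X)^2)_\omega$ are supported on one set $\Omega'$ of size at most $2^{|\cL|}\le e^{Cn}$, by (c). If $p_0$ is one of them, then $|\sqrt p-\sqrt{p_0}|\le Cc_i/n$ by (a). Let $\bar p$ be the mixture of $p_0$ and the uniform law on $\Omega'$, with weights $1-n^{-2}$ and $n^{-2}$. Then
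\[
p/\bar p\le e^{Cn},\qquad|\sqrt p-\sqrt{\bar p}|^2\le Cc_i^2/n^2 .
\]
We use the standard bound $\mathrm{KL}(p\,|\,\bar p)\le(2+\log\max(p/\bar p))\,|\sqrt p-\sqrt{\bar p}|^2$, see \cite{yangbarron}. Mutual information is at most the average divergence to any fixed law, so $\mathsf I(\omega;\xi_i\mid\xi_{-i})\le Cc_i^2/n$. Now \eqref{eq:tensor} gives $\sum_ic_i^2\ge cnd\asymp d^{3/2}$.
\end{proof}

\section{Conclusion}

We have shown that concentration of measure, even together with a spectral gap, does not make a distribution accessible to generative models with dimension-free stability. The obstruction persists under errors on a fixed fraction of the coordinates and is independent of the training procedure. It disappears for low-dimensional tests, which gives a reason for weak error estimates that is unrelated to sample size.

Two questions remain. Our examples have Gaussian concentration for $\ell_1$-Lipschitz functions, and we do not know whether they can be made to satisfy Talagrand's Euclidean quadratic transport inequality. They are also linear, hence easy to learn by methods that are not Lipschitz, so they do not determine the sample complexity of learning concentrated data.

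\begin{thebibliography}{99}\small

\bibitem{nlts} A. Anshu, N. Breuckmann and C. Nirkhe. NLTS Hamiltonians from good quantum codes. \emph{STOC}, 2023.

\bibitem{caffarelli} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{cattiaux} P. Cattiaux and A. Guillin. On quadratic transportation cost inequalities. \emph{J. Math. Pures Appl.} 86, 2006.

\bibitem{source} V. De Bortoli, R. Elie, A. Kazeykina, Z. Ren and J. Zhang. Dimension-free error estimate for diffusion model and optimal scheduling. arXiv:2512.01820, 2025.

\bibitem{dellm} I. Dinur, S. Evra, R. Livne, A. Lubotzky and S. Mozes. Locally testable codes with constant rate, distance, and locality. \emph{STOC}, 2022.

\bibitem{dsw} I. Dinur, M. Sudan and A. Wigderson. Robust local testability of tensor products of LDPC codes. \emph{RANDOM}, 2006.

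\bibitem{dodissmith} Y. Dodis and A. Smith. Correcting errors without leaking partial information. \emph{STOC}, 2005.

\bibitem{dupuis} B. Dupuis, T. Farghly, M. Haddouche, A. Durmus and U. Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.

\bibitem{fms} M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations} 63, 2024.

\bibitem{gallager} R. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.

\bibitem{ho} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem{iske} M. Iske and C.-B. Sch\"onlieb. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.

\bibitem{khotnaor} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.} 334, 2006.

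\bibitem{koike} Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069, 2026.

\bibitem{lovettviola} S. Lovett and E. Viola. Bounded-depth circuits cannot sample good codes. \emph{Comput. Complexity} 21, 2012.

\bibitem{marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.

\bibitem{martonshields} K. Marton and P. Shields. The positive-divergence and blowing-up properties. \emph{Israel J. Math.} 86, 1994.

\bibitem{milman} E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Math. J.} 154, 2010.

\bibitem{pk} P. Panteleev and G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. \emph{STOC}, 2022.

\bibitem{salmona} A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? \emph{NeurIPS}, 2022.

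\bibitem{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{stephanovitch} A. St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

\bibitem{tam} E. Tam and D. Dunson. On the statistical capacity of deep generative models. arXiv:2501.07763, 2025.

\bibitem{yangbarron} Y. Yang and A. Barron. An asymptotic property of model selection criteria. \emph{IEEE Trans. Inform. Theory} 44, 1998.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:flow}}

Write the initial condition as $Z_0/\sqrt2$ and the Brownian increments on a grid as $\sqrt{h_i}Z_i$. By Gronwall's lemma, a perturbation $\zeta$ of $(Z_i)$ moves the output of the Euler scheme by at most
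\[
e^{\Lambda T}\Big(|\zeta_0|+\alpha\sum_i\sqrt{h_i}\,|\zeta_i|\Big)\le\sqrt\Gamma\,|\zeta| .
\]
So \eqref{eq:gross} applies, also after composition with a $1$-Lipschitz map. The same bound holds for \eqref{eq:sde} driven by the piecewise linear interpolation of $W$. As the grid is refined, these solutions converge almost surely to the solution of \eqref{eq:sde}. The log-Sobolev inequality for $C_b^1$ functions passes to weak limits. \qed

\subsection{Proof of Lemma \ref{lem:leaves} and Proposition \ref{prop:weak}}

\begin{proof}[Proof of Lemma \ref{lem:leaves}]
By \eqref{eq:label}, $\lambda$ vanishes on $\cC$. For the converse it suffices to show that $\Phi(0,0,a,\beta)\in\cC$ when $a=E'^\top\beta$. In that case $E'^\top(\beta+J'a)=0$. The kernel of $E'^\top$ is the image of $Q^\top$, so $\beta+J'a=Q^\top e$ for some matrix $e$. Substitution in \eqref{eq:Phi} gives
\[
\Phi(0,0,a,\beta)=\Phi(\mathbf EaE^\top,\ eE^\top,\ 0,\ 0).
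\]

A nonzero form vanishing on $\cC$ is therefore $x\mapsto\operatorname{tr}(\Xi^\top\lambda(x))$ with $\Xi\ne0$. On $\mathcal R_i$ it takes the values $v_i^\top\Xi z$. It is thus nonzero on $\mathcal R_i$ whenever row $i$ of $E'\Xi$ is nonzero. There are at least $n'/q$ such rows, by Fact \ref{fact:ldpc}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weak}]
The spaces $\mathcal R_i$ have disjoint supports. By Lemma \ref{lem:leaves}, a linear form in fewer than $n'/q$ coordinates that vanishes on $\cC$ also vanishes on $\cD$. Hence the uniform laws on $\cC$ and $\cD$ have the same marginals on fewer than $n'/q$ coordinates, and $n'/q\ge c\sqrt d$. The map $(w,y)\mapsto\Phi(w,y,0,0)$ is the required finite-state model.

Represent its input bits by the signs of independent Gaussians $Z_i$. Each output coordinate is then $\frac12(1-\prod_i\operatorname{sign}Z_i)$, with at most $q+1$ factors. Replace $\operatorname{sign}z$ by $\max(-1,\min(1,z/\eta))$. The Jacobian of the resulting map has entries at most $1/\eta$ in absolute value, with boundedly many nonzero entries in each row and column. So the map is $(C/\eta)$-Lipschitz. Each output coordinate is altered with probability at most $(q+1)\eta$, and a union bound finishes the proof.
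\end{proof}

\subsection{Proof of Lemma \ref{lem:blowup}}

Replacing one column of a label costs at most $Mn$ in the metric $\rho$, by a change in one column of $a$. Adding $v_iz^\top$ costs at most $n$. We use these two moves to carry the uniform law on $B$ close to the uniform law on all labels. Brackets $\langle\cdot\rangle$ denote uniform averages over $\F^K$.

\textbf{Step 1: truncating the columns.} Let $Y$ be uniform on $B$, with columns $Y_1,\dots,Y_k$. Let $p_t$ be the density of $Y_t$ given the earlier columns, with respect to the uniform law, and let $h_t=\langle p_t\log p_t\rangle$. The chain rule gives $\sum_t\E h_t=h$.

Put $\tau=e^{\sqrt{Mh}}$. Using fresh randomness for each $t$, replace $Y_t$ by a uniform vector with probability $(1-\tau/p_t(Y_t))_+$, and call the result $Y'_t$. Given the earlier columns of $Y$ and $Y'$, a replacement occurs with probability $\langle(p_t-\tau)_+\rangle$, and $Y'_t$ has density
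\[
p'_t=\min(p_t,\tau)+\langle(p_t-\tau)_+\rangle .
\]
The nonnegative convex function $p\log p-p+1$ dominates $(p-\tau)_+\log\tau$. So the expected number of replacements is at most $h/\log\tau=\sqrt{h/M}$. By Markov's inequality,
\begin{equation}\label{eq:cost}
\mathbb P\big(\rho(Y,Y')>8n\sqrt{Mh}\big)\le1/8 .
\end{equation}
Moreover, since squared Hellinger distance is at most relative entropy,
\begin{equation}\label{eq:chi}
\langle(p'_t-1)^2\rangle\le\langle(\min(p_t,\tau)-1)^2\rangle\le4\tau\langle(\sqrt{p_t}-1)^2\rangle\le4\tau h_t .
\end{equation}

\textbf{Step 2: smoothing all columns together.} Let $m=\lceil q\log(32\tau h)\rceil$. As $h\ge\log2$, we have $m\le C\sqrt{Mh}$. Draw independent uniform indices $i_1,\dots,i_m\le n'$ and vectors $z_1,\dots,z_m\in\F^k$, and put
\[
Y''=Y'+\sum_{j\le m}v_{i_j}z_j^\top,\qquad\text{so that}\qquad\rho(Y',Y'')\le mn .
\]
Given the indices, the added columns are independent and uniform on $U=\operatorname{span}(v_{i_1},\dots,v_{i_m})$. Condition on the indices and on the earlier columns of $Y,Y',Y''$. The density of $Y''_t$ then has Fourier coefficients $\widehat{p'_t}(\xi)\mathbf 1_{\xi\perp U}$.

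For $\xi\ne0$, the word $E'\xi$ has weight at least $n'/q$, so $\mathbb P(\xi\perp U)\le e^{-m/q}$. The density $p'_t$ is independent of the indices. The chain rule, convexity, the bound $\mathrm{KL}\le\chi^2$ and \eqref{eq:chi} now give
\[
\mathrm{KL}(\Law Y''\mid\text{uniform})\le\sum_t\E\sum_{\xi\ne0}\widehat{p'_t}(\xi)^2\,\mathbf 1_{\xi\perp U}\le4\tau h\,e^{-m/q}\le\frac18 .
\]
By Pinsker's inequality, $Y''$ is within $1/4$ of uniform in total variation. By \eqref{eq:cost}, with probability at least $7/8$ it lies within distance $Cn\sqrt{Mh}\le C\sqrt{dh}$ of $B$. This neighbourhood therefore has density at least $5/8$. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}

Let $x=\Phi(w,y,a,\beta)$ have weight at most $\gamma n$ on each line outside $A$. We place $\lambda(x)$ in a subspace that depends only on $A$. We repeatedly use that a word of $\cE$ of weight at most $3q^2\gamma n<n/q$ is zero.

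In Steps 1--3 we fix a slice, write $w\in\F^{n\times n}$ and $a\in\F^{k\times k}$ for its variables, and let $A'$ be the set of lines of $A$ in that slice. Each such line is indexed by a position in $\{1,\dots,n\}$ or by a check, that is, a row of $P$. Let $T_0$ be the set of positions that index a line of $A'$. Let $R$ be the set of checks that index a line of $A'$ or involve a position of $T_0$. Then $|T_0|\le|A'|$ and $|R|\le q|A'|$.

\textbf{Step 1: decoding columns and rows.} For $t\notin T_0$, column $t$ of $Pw$ has weight at most $\gamma n$. By Fact \ref{fact:ltc}, column $t$ of $w$ is within $q\gamma n$ of a word of $\cE$. Let $w^{\rm c}$ have these words as columns, with zero columns at $T_0$. Define $w^{\rm r}$ in the same way from the rows of $w$, using $wP^\top$.

For $j\notin R$, column $j$ of $w^{\rm c}P^\top$ belongs to $\cE$. It is within $q^2\gamma n$ of column $j$ of $wP^\top$, which has weight at most $\gamma n$. Hence it is zero. Symmetrically, row $j$ of $Pw^{\rm r}$ is zero. All rows and columns of $w^{\rm c}+w^{\rm r}$ therefore belong to
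\[
\cE_R:=\{z\in\F^n:(Pz)_j=0\text{ for all }j\notin R\}.
\]

\textbf{Step 2: the two decodings agree.} Suppose that $|A'|\le\gamma n$. By Fact \ref{fact:ltc}, each $z\in\cE_R$ is the sum of a word of $\cE$ and an error $e(z)$ of weight at most $q^2|A'|\le q^2\gamma n$. This decomposition is unique. The map $e$ is linear, because $e(z)+e(z')+e(z+z')$ is a word of $\cE$ of weight at most $3q^2\gamma n$.

Let $T_1$ be the union of the supports of the errors, which depends only on $A$. A uniform element of a binary linear space has mean weight equal to half the size of the support of the space. So $|T_1|\le2q^2|A'|\le n/(2q)$. Outside $T_1$, each element of $\cE_R$ either vanishes or has weight at least $n/(2q)$.

Suppose that $w^{\rm c}+w^{\rm r}$ had a nonzero entry with both indices outside $T_1$. Applying the last statement to its row, and then to the columns through the nonzero entries of that row outside $T_1$, we would get total weight at least $n^2/(4q^2)$. However,
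\[
\wt(w^{\rm c}+w^{\rm r})\le\wt(w^{\rm c}+w)+\wt(w^{\rm r}+w)\le2\big(q\gamma n^2+|T_0|n\big)\le\frac{n^2}{5q^2}.
\]
Thus $w^{\rm c}+w^{\rm r}$ is supported on the rows and columns indexed by $T_1$.

\textbf{Step 3: the column messages.} For $t\le k$ with $t\notin T_0$, column $t$ of $w^{\rm c}J+Ea$ belongs to $\cE$ and is within $q\gamma n$ of column $t$ of the slice of $x^4$. Hence it is zero. Write
\[
a+J^\top w^{\rm r}J=J^\top(w^{\rm c}J+Ea)+J^\top(w^{\rm c}+w^{\rm r})J .
\]
If $|A'|\le\gamma n$, this matrix is supported on a set of at most $k(|T_0|+2|T_1|)\le k|A'|/\gamma$ entries that depends only on $A$. If $|A'|>\gamma n$, the same conclusion holds because $k^2\le k|A'|/\gamma$.

Now stack the slices. We have shown that $a+\mathbf J^\top w^{\rm r}J$ lies in a subspace determined by $A$, of dimension at most $k|A|/\gamma$.

\textbf{Step 4: the row messages.} If row $j$ of $x^3=yP^\top$ is not in $A$, then row $j$ of $y$ is within $q\gamma n$ of a word of $\cE$. Let $y^{\rm r}$ have these words as rows, and zero rows elsewhere. All rows of
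\[
\Theta:=J'\mathbf J^\top w^{\rm r}+Q^\top y^{\rm r}+\beta E^\top
\]
belong to $\cE$. Call an index $i$ exceptional if row $i$ of $x^5$ is in $A$, or if its expression in \eqref{eq:Phi} involves a row of $w$ or $y$ that was replaced by zero instead of being decoded. The exceptional indices depend only on $A$, and there are at most $q|A|$ of them.

For any other $i$, row $i$ of $\Theta$ is within $(q+q^2)\gamma n$ of row $i$ of $x^5$, so it is zero. Thus $E'^\top\Theta J$ lies in a subspace determined by $A$, of dimension at most $qk|A|$. Finally, $E'^\top\Theta J=\mathbf J^\top w^{\rm r}J+E'^\top\beta$, and hence
\[
\lambda(x)=\big(a+\mathbf J^\top w^{\rm r}J\big)+E'^\top\Theta J .
\]
Therefore $\dim V_A\le k|A|/\gamma+qk|A|\le2k|A|/\gamma$. \qed

\end{document}
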